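# Multi-tier Differentially Private Release of Arbitrary Queries: A Phase Transition at Dimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A query on sensitive data is often answered for several analysts who hold different privacy budgets and may collude. Wang et al. ask for releases in which every coalition is protected at the largest budget among its members, while every analyst's error is within a constant factor of the single-tier optimum. Such releases have been constructed only for particular mechanisms. In this paper, we determine when they exist for arbitrary queries, under pure differential privacy and worst-case mean squared error. The answer depends on the dimension of the output. For real-valued queries, an absolute constant factor suffices for every query, adjacency relation and budget list. In dimension two, the best factor for $m$ analysts is $\Theta(\sqrt m)$. From dimension three on, no finite factor suffices, even for two analysts. In unrestricted dimension, the impossibility holds at arbitrarily small budgets, and survives enlarging all budgets by any factor below $e$.

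## 1 Introduction

Statistics protected by differential privacy (DP) [1] rarely have a single recipient. A data warehouse serves internal and external analysts, a phone reports to several services, and a data market sells one asset at several prices. These recipients hold different budgets $\epsilon_1>\dots>\epsilon_m$, and they may pool their results. Wang et al. [2] formulate two goals for this *multi-tier* setting:

- **Privacy objective.** The results of any coalition are jointly private at the largest budget in that coalition.
- **Utility objective.** Analyst $i$ has error at most $\alpha$ times that of the best $\epsilon_i$-DP mechanism, for a constant $\alpha$.

Independent releases miss the first goal, because their budgets add up. The general-purpose remedy is *$\epsilon$-doubling* [3, 4], which makes independent releases at geometrically spaced budgets and loses a factor of up to 4 in budget. This can miss the second goal badly. For a bounded sum and large $\epsilon$, the optimal error is of order $e^{-2\epsilon/3}$ [5], so dividing the budget by 4 has an exponential cost.

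Both goals have been met for the Laplace, Gaussian, Geometric and Subset mechanisms, among others [2, 4, 6, 7]. Each solution exploits an explicit output distribution. Wang et al. show that their noise-adding method already fails for the staircase mechanism, and they leave numerical and other query types open. Two obstacles stand in the way of a general answer:

- A general query has no known optimal mechanism, so there is no explicit distribution to transform.
- The failure of one transformation does not exclude other mechanisms. A lower bound must cover every joint distribution of the results.

In this work, we determine how the best factor $\alpha$, taken over all queries with values in $\mathbb R^k$, depends on $k$:

| Dimension | $m\ge2$ analysts, any budgets | Budgets at most $\bar\epsilon$ |
|---|---|---|
| $k=1$ | $\Theta(1)$ | $\Theta(1)$ |
| $k=2$ | $\Theta(\sqrt m)$ | $\Theta\big(\sqrt{\min\{m,\ \bar\epsilon/\ln\bar\epsilon\}}\big)$ |
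| fixed $k\ge3$ | $\infty$ | $e^{\Theta(\bar\epsilon)}$ |

Our contributions are the following:

- *A mechanism for every query in one or two dimensions.* A single construction attains both upper bounds, with no assumption on the form of the query or the adjacency relation.
- *Lower bounds against all mechanisms.* A query on two records gives the matching bound in dimension two and the exponential bound in higher dimensions.
- *Impossibility at every privacy scale.* In unrestricted dimension, a bounded $\alpha$ requires enlarging the budgets by a factor of at least $e$, however small they are. Doubling is therefore within a factor $4/e$ of the best general method.

Section 2 gives preliminaries, and Section 3 states the problem and the main theorem. Section 4 constructs the mechanisms, and Section 5 gives the lower bounds. Section 6 discusses earlier work, and Section 7 concludes. The longer proofs are in the appendices.

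## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$ and $(x)_+=\max(x,0)$. The norm is Euclidean, and $\gamma_v$ is the density of $N(0,vI_k)$. The letters $C,c$ denote positive absolute constants that may change between occurrences, while $C_k,c_k$ may depend on $k$.

### 2.1 Differential Privacy

Let $\mathcal D$ be any set of datasets with a symmetric adjacency relation, and let $d$ be the induced path distance. This covers the curator model, with added, removed or replaced records. It also covers a single report in the local model, where all inputs are adjacent.

A mechanism $M$ is *$\epsilon$-DP* if $\Pr[M(X)\in F]\le e^\epsilon\Pr[M(X')\in F]$ for all adjacent $X,X'$ and all events $F$. We use three standard facts. Post-processing preserves DP, the budgets of independent mechanisms add, and datasets at distance $t$ satisfy the inequality with $e^{t\epsilon}$.

### 2.2 Single-tier Error

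For a query $q:\mathcal D\to\mathbb R^k$, define
$$\mathrm{Err}(M)=\sup_X\mathbb E\|M(X)-q(X)\|^2,\qquad \mathrm{OPT}(\epsilon)=\inf_{M\ \epsilon\text{-DP}}\mathrm{Err}(M).$$
For an integer $t\ge1$, let $\Delta_t=\sup\{\|q(X)-q(X')\|:d(X,X')\le t\}$. We assume $0<\Delta_1<\infty$, since otherwise OPT is identically $0$ or $\infty$. Error ratios are invariant under scaling, so here and in Section 4 we take $\Delta_1=1$.

The *spread* of $q$ at resolution $s>0$ is
$$A(s)=\max\Big\{1,\ \sup_X\sup_R\sum_{z\in R}\|z-q(X)\|^2\Big\},$$
where $R$ ranges over subsets of $\{q(X'):d(X,X')\le1\}$ with pairwise distances at least $s$. The spread is finite and nonincreasing in $s$.

**Lemma 2.1 (Single-tier lower bounds).** For all $\epsilon,s>0$ and integers $t\ge1$,
$$\text{(a)}\ \ \mathrm{OPT}(\epsilon)\ge\tfrac14e^{-t\epsilon}\Delta_t^2,\qquad\quad\text{(b)}\ \ \mathrm{OPT}(\epsilon)\ge\tfrac1{32}\min\{s^2,\ A(s)e^{-\epsilon}\}.$$

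These follow from the standard two-point and packing arguments [8, 9] (see Appendix A).

## 3 Problem Formulation

Given a budget list $\epsilon_1>\dots>\epsilon_m>0$, a multi-tier mechanism maps $X$ to results $(r_1,\dots,r_m)$. Analyst $i$ receives $r_i$. Both definitions below follow [2].

**Definition 3.1 (Collusion resistance).** The mechanism is *collusion-resistant* if $(r_i)_{i\in S}$ is $(\max_{i\in S}\epsilon_i)$-DP for every nonempty $S\subseteq[m]$.

**Definition 3.2 ($\alpha$-utility match).** The mechanism is an *$\alpha$-match* if $\mathrm{Err}(r_i)\le\alpha\cdot\mathrm{OPT}(\epsilon_i)$ for every $i$.

Wang et al. compare errors dataset by dataset, for base mechanisms whose error does not depend on the dataset. A general query has no mechanism that is optimal on every dataset, so we compare worst-case errors.

The *price* of a query and a budget list is the infimum of the $\alpha$ for which a collusion-resistant $\alpha$-match exists. Let $\alpha_k(m,\bar\epsilon)$ be the supremum of the price over all adjacency relations, all queries into $\mathbb R^k$, and all lists of at most $m$ budgets in $(0,\bar\epsilon]$.

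**Theorem 3.3 (Main theorem).** For all $m\ge2$ and $\bar\epsilon\ge2$:

1. $\alpha_1(m,\bar\epsilon)=\Theta(1)$.
2. $\alpha_2(m,\bar\epsilon)=\Theta\big(\sqrt{\min\{m,\ \bar\epsilon/\ln\bar\epsilon\}}\big)$.
3. For $k\ge3$, $\ c_k\exp\big(\tfrac{k-2}{3k}\bar\epsilon\big)\le\alpha_k(m,\bar\epsilon)\le36k^3e^{\bar\epsilon}$.

The constants in parts 1 and 2 are absolute.

**Remark 3.1.** If each analyst also receives the results of all lower tiers, then a coalition's view is a function of its top member's view. Our upper bounds then satisfy the *advanced* collusion resistance of [2]. Our lower bounds assume only Definition 3.1.

## 4 Multi-tier Mechanisms for Arbitrary Queries

This section proves the upper bounds of Theorem 3.3. Small budgets are handled by doubling, and large budgets by a tree of templates.

### 4.1 A Ladder for Small Budgets

**Lemma 4.1 (Ladder).** There are independent mechanisms $M_t$, for $t\in\{1,2,4,\dots\}$, such that $M_t$ is $\frac1{2t}$-DP and $\mathrm{Err}(M_t)\le9k^3\Delta_t^2$.

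The proof is in Appendix B. Give an analyst with budget $\epsilon$ the output of $M_t$ for the least $t$ with $1/t\le\epsilon$. This rung and all later ones are jointly $(1/t)$-DP, so the ladder is collusion-resistant. The whole ladder is $1$-DP. By Lemma 2.1(a), the analyst's error ratio is at most
$$36k^3e^{\max\{2,\epsilon\}}.\tag{1}$$
This proves the upper bound in part 3 of Theorem 3.3.

### 4.2 A Tree of Templates

Let $k\in\{1,2\}$. We generate estimates $y_1,\dots,y_J$ at resolutions $s_j=2^{-j}$. A larger level $j$ is more accurate.

The starting point is the usual chain of Gaussian estimates [6, 10]. It is not purely private, because a neighbor of $X$ can produce outputs that are nearly impossible under $X$. We repair this by letting $X$, with small probability, imitate its neighbors up to some level and return to the truth at finer levels. These repairs create new outputs, which must be repaired in turn. The process forms an infinite tree.

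The dimension enters as follows. An imitation at resolution $s$ can have probability about $s^2$, and its target can lie in any of about $s^{-k}$ cells. Covering all targets costs $s^{2-k}$. Across levels, this cost is summable for $k=1$, constant for $k=2$, and growing for $k\ge3$.

**Parameters.** Fix an integer $h\ge1$ dividing $J$, a nonempty set $U\subseteq[J]$ of levels to be released, and a slack $\Lambda\geq 1$. Put
$$p_j=\frac{s_j^2}{\Lambda A(s_j)}.$$
The *$h$-intervals* are $\{1,\dots,h\},\{h+1,\dots,2h\},\dots$ Let $n$ be the number of them that meet $U$.

**Profiles.** A *profile* is a sequence $V=(V_1>\dots>V_J)$ with
$$V_j\ge s_j^2,\qquad V_{j+1}\ge V_j/8.\tag{2}$$
Set $V_{J+1}=0$ and $y_{J+1}=q(X)$. Let $\Gamma_{X,V}$ be the law of $(y_1,\dots,y_J)$ when the increments $y_j-y_{j+1}\sim N(0,(V_j-V_{j+1})I_k)$ are independent.

**Templates.** A *template* $\tau$ has a profile $V$, a weight $w$, a birth level and a birth scale, none of which depends on $X$. For each $X$ it also has a finite measure $P_{X,\tau}$ on $(\mathbb R^k)^J$.

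A template is *young* if its birth level is below $h$, and *old* otherwise. The *blocks* of a young template are the $h$-intervals that meet $U$. The blocks of an old template are the singletons in $U$.

The mechanism is built in four steps.

1. *Create the root.* It has $V_j=s_j^2$, weight $1$, birth level $0$, birth scale $1$, and measure $\Gamma_{X,V}$.

2. *Cover the neighbors.* Take a template with profile $V$ and weight $w$, and a block $I$ of it with last level $i$. Define
$$g_{X,v}(y)=\sup_{d(X,X')\le1}\gamma_v(y-q(X')),\qquad f_X=2\max_{l\in I}\,p_l\,g_{X,V_l}.$$
For $\rho\in\{\sqrt{V_i},2\sqrt{V_i},4\sqrt{V_i},\dots\}$, let $S_\rho=\{u:\rho/2<\|u\|\le\rho\}$. For the smallest $\rho$, use the whole ball $\{\|u\|\le\rho\}$ instead. These shells partition $\mathbb R^k$.

3. *Create the children.* Each pair $(I,\rho)$ gives a child with birth level $i$ and birth scale $\rho$. Its profile and weight are
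$$V'_j=\begin{cases}V_j+\rho^2,&j\le i,\\ \max\{8^{i-j}V'_i,\ s_j^2\sqrt{\rho/s_i}\},&i<j\le J,\end{cases}\tag{3}$$
$$w'=17e^6\,w\,\rho^k\sup_X\sup_{u\in S_\rho}f_X(q(X)+u).\tag{4}$$
Its measure has three independent parts:
   - $y_i$ has the unnormalized density $w\,f_X(y)\,\mathbf 1[y-q(X)\in S_\rho]$.
   - The increments $y_j-y_{j+1}$ for $j<i$ are those of $\Gamma_{X,V}$.
   - $(y_{i+1},\dots,y_J)$ has its law under $\Gamma_{X,V'}$, conditioned on $\|y_{i+1}-q(X)\|\le2\rho$.

4. *Normalize.* Apply steps 2 and 3 to every template, including the children. Let $P_X=\sum_\tau P_{X,\tau}$, and sample from $P_X$ divided by its total mass.

Formula (3) makes the return to the truth gradual. The first term of the maximum stops later repairs from damaging the coarse estimates. The second keeps a mild blur at all finer levels, which stops the cost of repeated repairs from compounding.

**Theorem 4.2 (Guarantee of the template tree).** There are absolute constants $K\ge4$ and $C_1\ge1$ with the following property. Suppose that either

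- $k=1$, $h=1$ and $\Lambda\ge K$, or
- $k=2$ and $\Lambda\ge\max\{K\sqrt n,\,4^h\}$.

Then every $P_X$ has mass in $[1,C_1]$, and $\mathrm{Err}(y_j)\le Cs_j^2$ for every $j$. For each $j\in U$, the prefix $(y_1,\dots,y_j)$ is $\epsilon'_j$-DP, where $\epsilon'_j=\ln(C_1/p_j)$.

The proof is in Appendix C.

### 4.3 Matching Budgets to Levels

Take $J=h\lceil\bar\epsilon/h\rceil$. The reference budgets $\epsilon'_j$ increase with $j$, do not depend on $U$, and satisfy $\epsilon'_J>\bar\epsilon$.

An analyst with budget $\epsilon$ receives $y_j$ for the largest $j$ with $1+\epsilon'_j\le\epsilon$. If there is no such $j$, we set $j=0$ and give the analyst the result of an independent ladder. Let $U$ be the set of positive levels assigned. If $U$ is empty, the ladder alone is used.

**Privacy.** A coalition whose top member has level $j\ge1$ sees part of $(y_1,\dots,y_j)$ and part of the ladder. Its view is therefore $(1+\epsilon'_j)$-DP. Every other coalition sees only the ladder.

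**Utility.** Budgets below 1 have a constant ratio by (1). For $\epsilon\ge1$, the error is at most $Cs_j^2$, including the case $j=0$ with $s_0=1$. Since $\epsilon<1+\epsilon'_{j+1}$,
$$A(s_{j+1})e^{-\epsilon}\ge\frac{s_{j+1}^2}{eC_1\Lambda}.$$
Lemma 2.1(b) gives $\mathrm{OPT}(\epsilon)\ge cs_j^2/\Lambda$. The mechanism is thus an $O(\Lambda)$-match.

**Choice of parameters.** For $k=1$, take $h=1$ and $\Lambda=K$. For $k=2$, there are two admissible choices:

- $h=1$ and $\Lambda=K\sqrt m$, since $n\le m$.
- $h=\max\{1,\lfloor\frac18\log_2\bar\epsilon\rfloor\}$ and $\Lambda=K\sqrt{J/h}=O(\sqrt{\bar\epsilon/\ln\bar\epsilon})$. Here $n\le J/h$ and $4^h\le\max\{4,\bar\epsilon^{1/4}\}\le\Lambda$.

This proves the upper bounds in parts 1 and 2 of Theorem 3.3.

**Remark 4.1.** In particular, a bounded sum can be released within a constant factor of the staircase error at all tiers simultaneously. This holds although the staircase noises themselves need not admit an additive transformation [2].

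## 5 Limits of Multi-tier Release

The price is always at least 1, which completes part 1 of Theorem 3.3. This section proves the other lower bounds.

### 5.1 The Agreement Query

Let $\mathcal X\subseteq[1,2]^k$. A dataset is a pair in $\mathcal X^2$, and adjacent datasets differ in one record. The *agreement query* is
$$q(a,b)=\begin{cases}a,&a=b,\\0,&a\ne b.\end{cases}$$
It is easy for a single analyst, because the neighbors of any dataset have at most two other answers.

**Lemma 5.1 (One analyst).** If $\mathcal X$ can be partitioned into $B$ cells of diameter at most $\delta$, then
$$\mathrm{OPT}(\epsilon)\le\delta^2+C_k(e^{-\epsilon}+Be^{-2\epsilon}).$$

The query is harder for several analysts. On input $(a,z)$, privacy forces a low-budget analyst to see $z$ occasionally, while the better-informed analysts see $0$. The adjacent input $(a,a)$ must then produce this pattern for *every* $z$, and each pattern misleads the top analyst.

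**Lemma 5.2 (Several analysts).** Let a collusion-resistant mechanism satisfy $\mathrm{Err}(r_i)\le v_i$ for all $i$, and fix $a\in\mathcal X$. Suppose that for each $i\ge2$:

- $v_i\le1/8$ and $16\sum_{l<i}v_l\le e^{-\epsilon_i}$;
- $N_i\subseteq\mathcal X\setminus\{a\}$ has pairwise distances greater than $2\sqrt{2v_i}$.

Then
$$v_1\ge\frac{e^{-\epsilon_1}}{16}\sum_{i\ge2}|N_i|\,e^{-\epsilon_i}.$$

Both lemmas are proved in Appendix D.

**Dimension two.** Let $\mu=\lfloor\min\{m,\bar\epsilon/\ln\bar\epsilon\}\rfloor$, which we may assume is large. Take $\mathcal X=[1,2]^2$ and $\epsilon_i=(\mu+1-i)\ln\mu\le\bar\epsilon$ for $i\in[\mu]$. Lemma 5.1 with $\lceil e^{\epsilon/2}\rceil^2$ square cells gives $\mathrm{OPT}(\epsilon)\le Ce^{-\epsilon}$. For an $\alpha$-match we may therefore take $v_i=\beta e^{-\epsilon_i}$, with $\beta=C\alpha$.

If $\beta>\sqrt\mu$, we are done. Otherwise the first condition of Lemma 5.2 holds, because $v_i\le\beta/\mu$ and $\sum_{l<i}v_l\le\beta e^{-\epsilon_i}/(\mu-1)$. Let $N_i$ be a grid of spacing $3\sqrt{v_i}$ with $|N_i|\ge1/(9v_i)$, and choose $a$ outside all these grids. The lemma gives
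$$\beta\ge\frac{\mu-1}{144\,\beta}.$$
Hence $\alpha\ge c\sqrt\mu$, which completes part 2 of Theorem 3.3.

**Dimension three and above.** We may assume that $\bar\epsilon$ is large in terms of $k$. Put $G=\lfloor e^{\bar\epsilon/k}\rfloor$ and $H=G^{(k-2)/3}$. Let $\mathcal X$ be a grid of $G^k$ points with spacing $1/G$. Use two budgets, with $e^{\epsilon_1}=G^k$ and $e^{\epsilon_2}=G^k/H$.

By Lemma 5.1 with singleton cells, for an $\alpha$-match we may take
$$v_1=\beta G^{-k},\qquad v_2=\beta H^2G^{-k}=\frac\beta H\,G^{-2},\qquad\beta=C_k\alpha.$$
Suppose $\beta<H/32$. Then Lemma 5.2 applies with $N_2=\mathcal X\setminus\{a\}$ and gives $\beta\ge(1-G^{-k})H/16\ge H/32$, a contradiction. Hence $\alpha\ge c_kH$, which completes part 3. ∎

### 5.2 Small Budgets and Budget Inflation

In fixed dimension, (1) shows that a large price requires large budgets. This restriction disappears when the dimension may grow.

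**Theorem 5.3 (Inflation below $e$ does not help).** Let $1\le\theta<e$, $\alpha\ge1$ and $\bar\epsilon>0$. There are a finite-dimensional query and budgets $\bar\epsilon\ge\epsilon_1>\dots>\epsilon_m$ with the following property. No mechanism that is collusion-resistant for the enlarged budgets $\theta\epsilon_i$ has $\mathrm{Err}(r_i)\le\alpha\cdot\mathrm{OPT}(\epsilon_i)$ for all $i$.

The proof, in Appendix E, applies a packing argument at each level of a tree. In the other direction, $\theta=4$ suffices for every query and every $\alpha>1$: round each $\epsilon_i$ up to a power of two, and make one independent near-optimal release for each power.

## 6 Related Works

**Multi-tier DP queries.** Xiao, Tao and Chen [11] couple random perturbations across privacy levels. Gupte and Sundararajan [7] give a collusion-resistant Geometric mechanism, and Koufogiannis, Han and Pappas [6] treat Laplace and Gaussian noise. Andersson et al. [4] obtain lossless release for additive noises ordered by convolution, with doubling as the baseline for other mechanisms. Such couplings also underlie accuracy-first privacy [3, 10]. The closest work is Wang et al. [2], from which we take the two objectives and the idea of matching budgets to reference levels. To our knowledge, no earlier result guarantees a bounded factor for arbitrary queries, or rules one out.

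**Single-tier tools.** Lemma 2.1 uses the packing method of Hardt and Talwar [8] and a modulus-of-continuity bound as in Asi and Duchi [9]. Lemma 5.1 uses the exponential mechanism [12] with inverse-sensitivity scores [9]. Lemma 4.1 uses McShane's Lipschitz extension formula.

**Successive refinement.** Lastras and Berger [13] show that, under squared error, layered compression of a memoryless source loses only a bounded rate per sample. Part 1 of Theorem 3.3 is an analogue for privacy. The constant $e$ in Theorem 5.3 is also the optimal ratio in randomized online bidding [14], although our proof does not use that result.

## 7 Conclusion

We studied multi-tier release without fixing a base mechanism or a query type. Collusion resistance costs a constant factor for every real-valued query. In the worst case it costs $\Theta(\sqrt m)$ in the plane, and an unbounded factor in any higher dimension. A method covering all queries in all dimensions must therefore give up budget, and the necessary factor lies between $e$ and $4$.

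## A Proof of Lemma 2.1

Let $M$ be $\epsilon$-DP with $\mathrm{Err}(M)=v$.

**Part (a).** If $d(X,X')\le t$, then
$$2v\ge e^{-t\epsilon}\,\mathbb E\big[\|M(X')-q(X)\|^2+\|M(X')-q(X')\|^2\big]\ge\tfrac12e^{-t\epsilon}\|q(X)-q(X')\|^2.$$

**Part (b).** Assume $v\le s^2/32$, and take $X$ and $R$ as in the definition of $A(s)$. The open balls of radius $s/4$ around the points of $R$ are disjoint. By Markov's inequality, each has probability at least $1/2$ under the dataset that defines its center. Each therefore has probability at least $e^{-\epsilon}/2$ under $X$.

At most one $z\in R$ has $\|z-q(X)\|<s/2$, and it contributes at most 1 to the sum. For every other $z$, the whole ball is at distance at least $\|z-q(X)\|/2$ from $q(X)$. Thus
$$\sum_{z\in R}\|z-q(X)\|^2\le8ve^\epsilon+1.$$
Part (a) gives $1\le4ve^\epsilon$, so $A(s)\le12ve^\epsilon$. ∎

## B Proof of Lemma 4.1

For a coordinate $\phi$ of $q$, define
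$$\phi_t(X)=\inf_{X'}\{\phi(X')+\Delta_t\,d(X,X')/t\}.$$
This function has sensitivity at most $\Delta_t/t$. Splitting a shortest path into pieces of length at most $t$ gives $|\phi(X)-\phi(X')|\le\Delta_t(1+d(X,X')/t)$. Hence $\phi-\Delta_t\le\phi_t\le\phi$.

Let $M_t$ release each of the $k$ values $\phi_t(X)$ with independent Laplace noise of scale $2k\Delta_t$. Its budget is $1/(2t)$, and its error is at most $k(1+8k^2)\Delta_t^2\le 9k^3\Delta_t^2$. ∎

## C Proof of Theorem 4.2

We first bound the covering densities.

**Lemma C.1.** Let $k\le2$, $v>0$ and $A=A(\sqrt v)$. Then
$$\int g_{X,v}\le C\big(1+\sqrt{A/v}\big),\qquad\int g_{X,v}(y)\big(v+\|y-q(X)\|^2\big)\,dy\le C(v+A).$$

*Proof.* Let $R$ be a maximal subset of $\{q(X'):d(X,X')\le1\}$ with pairwise distances at least $\sqrt v$. Each such $q(X')$ is within $\sqrt v$ of some $z\in R$, and then $\|y-q(X')\|^2\ge\frac12\|y-z\|^2-v$. Therefore
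$$g_{X,v}(y)\le C\sum_{z\in R}\gamma_{2v}(y-z).$$
The two integrals are thus at most $C|R|$ and $C(|R|v+A)$.

By comparing volumes, a ball of radius $r$ contains at most $(1+2r/\sqrt v)^2$ points of $R$. If $|R|\ge16$, at most a quarter of $R$ lies within $\sqrt{|R|v}/8$ of $q(X)$, so $A\ge c|R|^2v$. In every case $|R|\le C(1+\sqrt{A/v})$, and both claims follow. ∎

**Step 1: invariants.** We show that every template has a valid profile and satisfies
$$P_{X,\tau}\le w\,\Gamma_{X,V}\qquad\text{for all }X.\tag{5}$$
This is clear for the root.

For a child, $\rho\ge\sqrt{V_i}\ge s_i$, so
$$s_i^2\sqrt{\rho/s_i}\le\rho^2\le V'_i\le2\rho^2.$$
It follows from (3) that $V'_j\ge s_j^2$ for all $j$, and that $V'_j/8\le V'_{j+1}\le V'_j/4$ for $i\le j<J$. For $j<i$, adding $\rho^2$ preserves (2) and leaves the increments unchanged.

Under $\Gamma_{X,V'}$ we have $\mathbb E\|y_{i+1}-q(X)\|^2\le\rho^2$. The conditioning event therefore has probability at least $3/4$. On the support of the child's measure, $\|y_i-y_{i+1}\|\le3\rho$. Under $\Gamma_{X,V'}$ this increment has variance in $[\frac34\rho^2,2\rho^2]$ per coordinate, so its density there is at least $e^{-6}\rho^{-k}/(4\pi)$. Since $\frac43\cdot4\pi<17$, comparing densities and using (4) gives (5).

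**Step 2: privacy.** Write $P^{\le l}$ for the marginal of a measure $P$ on $(y_1,\dots,y_l)$. Fix $l\in U$, adjacent $X,X'$, and a template $\tau$. Let $I$ be its block containing $l$, with last level $i$.

Sum the measures under $X$ of the children $(I,\rho)$ over all $\rho$. In this sum $y_i$ has density
$$wf_X\ge2wp_l\,\gamma_{V_l}(\cdot-q(X')).$$
Hence $y_l$ has density at least
$$2wp_l\,\gamma_{2V_l-V_i}(\cdot-q(X'))\ge wp_l\,\gamma_{V_l}(\cdot-q(X')).$$
Here we used $\gamma_u\ge\frac12\gamma_v$ for $v\le u\le2v$ and $k\le2$.

The increments below level $l$ are independent of $y_l$ and are those of $\Gamma_{X',V}$. So the prefix marginal of the sum is at least $p_lw\,\Gamma_{X',V}^{\le l}$, which is at least $p_lP_{X',\tau}^{\le l}$ by (5). Different templates have different children. Summing over $\tau$ gives
$$P_X^{\le l}\ge p_l\,P_{X'}^{\le l}.\tag{6}$$

**Step 3: total weight of the tree.** Define the *load* of a template with birth scale $\sigma$ by
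$$\omega=w(1+V_1)(1+\sigma^{-1/2}).$$
The root has load at most 3. We claim that the children from one block $I$ have total load at most
$$\frac C\Lambda\,w(1+V_1)\max_{l\in I}\big(s_l^2V_l^{-k/2}+s_l^2\big).\tag{7}$$

A child's load is $w'(1+V_1+\rho^2)(1+\rho^{-1/2})$. Since $\Delta_1=1$,
$$f_X(q(X)+u)\le2\max_{l\in I}p_lV_l^{-k/2}\exp\big(-(\|u\|-1)_+^2/(2V_l)\big).$$

For $\rho\le4$, drop the exponential. The sum of $\rho^k(1+\rho^{-1/2})$ over these scales is bounded, so they contribute at most $Cw(1+V_1)\max_{l\in I}p_lV_l^{-k/2}$.

For $\rho>4$, the supremum in (4) is at most
$$C\sum_{l\in I}p_lV_l^{-k/2}e^{-\rho^2/(32V_l)}.$$
On a proper shell this holds because $\|u\|-1\ge\rho/4$. On the innermost ball it holds because $\rho^2\le V_l$. Summing over the doubling scales $\rho$ and using $V_l\le V_1$ gives a contribution of at most $Cw(1+V_1)\sum_{l\in I}p_l$. As $p_l\le s_l^2/\Lambda$, this proves (7).

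Let $Z$ and $W$ be the total loads of the young and old templates. We show that, for $K$ large enough,
$$Z\le C,\qquad W\le\Lambda.\tag{8}$$
It suffices to bound the sums over any fixed number of generations, uniformly in that number. These sums are finite by (7), and the inequalities below hold for them.

*Case $k=1$.* Only the root is young, and all blocks are singletons. Since $V_l\ge s_l^2$, the bound (7) for the block $\{l\}$ is at most $C\omega s_l/\Lambda$. Thus $Z\le3$ and $W\le C(Z+W)/\Lambda$, which gives (8).

*Case $k=2$.* The bound (7) is always at most $C\omega/\Lambda$. We improve it for an old template with birth level $b$ and birth scale $\sigma$. By (3),
$$V_l\ge\max\{s_l^2,\sigma^2\}\ge s_l^2\sqrt{\sigma/s_l}\quad(l\le b),\qquad V_l\ge s_l^2\sqrt{\sigma/s_b}\quad(l>b).$$
Its children born at level $l$ therefore have total load at most
$$\frac C\Lambda\,\omega\sqrt{s_{\min\{l,b\}}}.\tag{9}$$

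Let $Y$ be the sum of $\omega\sqrt{s_b}$ over the old templates. Then
$$Z\le3+\frac C\Lambda W,\qquad Y\le\frac C\Lambda2^{-h/2}(Z+W),\qquad W\le\frac C\Lambda(nZ+W+hnY).$$
These inequalities hold for the following reasons.

- Every block of a young template ends at level $h$ or later. So young children have old parents, and summing (9) over $l<h\le b$ gives the first inequality.
- Old children are born at levels $l\ge h$, and $\sum_{l\ge h}\sqrt{s_l}\le C2^{-h/2}$. This gives the second.
- A young parent has $n$ blocks. For an old parent, $\sum_{l\in U}\sqrt{s_{\min\{l,b\}}}\le C+hn\sqrt{s_b}$, since $|U|\le hn$. This gives the third.

Since $h2^{-h/2}\le2$, both $Z$ and $hY$ are at most $C(1+W/\Lambda)$. Substituting into the third inequality,
$$W\le\frac C\Lambda W+\frac{Cn}{\Lambda^2}(\Lambda+W).$$
For $\Lambda\ge K\sqrt n$ and $K$ large, both coefficients are at most $1/4$. This proves (8).

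**Step 4: mass and error.** Fix $X$, a template, and a block $I$ with last level $i$. Put
$$a_I=\int f_X,\qquad b_I=\int f_X(y)\big(V_i+\|y-q(X)\|^2\big)\,dy,\qquad\kappa=\frac{4^{|I|}(1+V_1)}\Lambda.$$
Bound the maximum defining $f_X$ by a sum, and apply Lemma C.1 with $1\le A(\sqrt{V_l})\le A(s_l)$. This gives
$$a_I\le\frac{C4^{|I|}}\Lambda s_i^2\big(1+V_i^{-1/2}\big)\le C\kappa s_i,\qquad b_I\le C\kappa s_i^2.\tag{10}$$

The children from $I$ have total mass $wa_I$. We now bound their total contribution to $\int\|y_j-q(X)\|^2\,dP_X$.

*Case $j\le i$.* The contribution is at most $w(b_I+ka_IV_j)$. By (2), $V_jV_i^{-1/2}\le8^{(i-j)/2}\sqrt{V_1}$. Using the first bound on $a_I$ in (10), the contribution is at most
$$Cw\kappa\,s_i^2\,8^{(i-j)/2}=Cw\kappa\,s_j^2\,2^{-(i-j)/2}.$$

*Case $j>i$.* For the child of scale $\rho$, the second moment of $y_j-q(X)$ per unit of mass is at most
$$\tfrac43kV'_j\le C\big(8^{i-j}\rho^2+s_j^2s_i^{-1/2}(1+\rho^2)\big).$$
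For $u\in S_\rho$ we have $\rho^2\le4(V_i+\|u\|^2)$. Summing over $\rho$, the contribution is at most
$$Cw\big(8^{i-j}b_I+s_j^2s_i^{-1/2}(a_I+b_I)\big)\le Cw\kappa\,s_j^2\big(2^{i-j}+\sqrt{s_i}\big).$$

The blocks of one template have equal length and distinct last levels, and the bounds above are summable over $i$. So all its children together have mass at most $Cw\kappa$ and contribute error at most $Cw\kappa s_j^2$. By (8) and $4^h\le\Lambda$,
$$\sum_\tau w\kappa\le\frac{4^hZ+4W}\Lambda\le C.$$
The root adds mass 1 and error $ks_j^2$. Hence $P_X$ has mass in $[1,C_1]$ for an absolute constant $C_1$, and the normalized error at level $j$ is at most $Cs_j^2$. Finally, normalization changes (6) by a factor of at most $C_1$, which gives the stated privacy. ∎

## D Proofs of Lemmas 5.1 and 5.2

**Lemma 5.1.** Choose a representative in each cell. Let $\tilde q$ be $q$ with each nonzero answer replaced by its representative. For a possible value $y$ of $\tilde q$, let $\ell(X,y)\in\{0,1,2\}$ be the distance from $X$ to the nearest dataset on which $\tilde q=y$. One value has $\ell=0$, at most two have $\ell=1$, and at most $B$ have $\ell=2$.

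Put $\xi=2e^{1-\epsilon}+Be^{2-2\epsilon}$. If $\xi\le1$, output $y$ with probability proportional to $e^{-(\epsilon-1)\ell(X,y)}$. The normalizer lies in $[1,2]$, so this is $\epsilon$-DP. Its error is at most $\delta^2+4k\xi$. If $\xi>1$, always output $0$, with error at most $4k\le4k\xi$. ∎

**Lemma 5.2.** For $i\ge2$ and $z\in N_i$, define the event
$$F_{i,z}=\big\{\|r_i-z\|\le\sqrt{2v_i}\ \text{ and }\ \|r_l\|<\tfrac12\text{ for all }l<i\big\}.$$
On this event $\|r_i\|\ge1/2$. So $i$ is the first index with $\|r_i\|\ge1/2$, and $r_i$ determines $z$. The events are therefore pairwise disjoint.

On input $(z,z)$, Markov's inequality gives $\|r_i-z\|\le\sqrt{2v_i}$ with probability at least $1/2$. On input $(a,z)$, this has probability at least $e^{-\epsilon_i}/2$, because $r_i$ is $\epsilon_i$-DP. Since $q(a,z)=0$,
$$\Pr_{(a,z)}[F_{i,z}]\ge\tfrac12e^{-\epsilon_i}-4\sum_{l<i}v_l\ge\tfrac14e^{-\epsilon_i}.$$
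The full tuple is $\epsilon_1$-DP, so $\Pr_{(a,a)}[F_{i,z}]\ge\frac14e^{-\epsilon_1-\epsilon_i}$. On each of these events $\|r_1-q(a,a)\|\ge1/2$. Summing over $(i,z)$ proves the lemma. ∎

## E Proof of Theorem 5.3

**Parameters.** As $\lambda\downarrow1$, the ratio $e\ln\lambda/(\lambda-1)$ tends to $e>\theta$. We can therefore choose a rational $\lambda>1$, then $\eta\in(0,\frac12)$, then $m$, such that $\zeta=(1-2\eta)e\ln\lambda/\lambda$ satisfies
$$m\zeta>\theta\big(1+(m-1)(1-1/\lambda)\big).\tag{11}$$
Fix $\delta\in(0,\frac12]$ with $12m\alpha\delta^2\le1$. We will choose $T$ large, and then $D>2T$ large with every $D_j=D\lambda^j$, $j\in[m]$, an integer. Set
$$\epsilon_j=\bar\epsilon\lambda^{-j},\qquad n_1=D_1,\qquad n_j=D_j-D_{j-1}\ \ (j\ge2),\qquad B=\lfloor e^{\zeta\bar\epsilon D}\rfloor.$$

**The query.** Take a complete $B$-ary tree with leaves at level 1 and root at level $m+1$. Each node at level $j\le m$ owns $n_j$ records, and all records are distinct. Let $X_y$ be the set of records owned by $y$ and its ancestors. A dataset is any set of at most $D_m$ records, and adjacency adds or removes one record.

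Give each non-root node its own coordinate. Let $\phi(y)$ have entry $\delta^{m-j}$ at the level-$j$ node on the path from $y$ to the root, and zeros elsewhere. Then $\|\phi(y)\|^2\le2$. With $u$ ranging over leaves, define
$$\psi(X)=\Big(1-\frac{D_m-\max_u|X\cap X_u|}T\Big)_+.$$

Suppose $\psi(X)>0$, and let $u$ attain the maximum. Then $|X\setminus X_u|<T$. If the lowest common ancestor of $u$ and another leaf $u'$ is at level $j+1$, it follows that
$$|X\cap X_{u'}|\le|X\cap X_u|-D_j+2T.\tag{12}$$
In particular $u$ is unique. Put $q(X)=\psi(X)\phi(u)$ in this case, and $q(X)=0$ otherwise.

**One analyst.** At budget $\epsilon_i$, select a level-$i$ node $y$ with probability proportional to
$$\exp\Big((1-\eta)\epsilon_i\max_{u\text{ at or below }y}|X\cap X_u|\Big).$$
Adding a record raises every score by 0 or 1, so this selection is $(1-\eta)\epsilon_i$-DP. Let $\hat\psi$ be $\psi(X)$ plus independent Laplace noise of scale $1/(T\eta\epsilon_i)$. Releasing $\hat\psi\,\phi(y)$ is then $\epsilon_i$-DP.

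The inequality $e\ln x\le x$ gives $(j-i+1)\zeta\le(1-2\eta)\lambda^{j-i}$ for $j\ge i$. When $\psi(X)>0$, (12) shows that a wrong node is selected with probability at most
$$e^{2T\bar\epsilon}\sum_{j=i}^mB^{j-i+1}e^{-(1-\eta)\epsilon_iD_j}\le m\,e^{2T\bar\epsilon-\eta\bar\epsilon D}.$$
The error is therefore at most
$$2\delta^{2(m-i+1)}+\frac4{(T\eta\epsilon_i)^2}+8m\,e^{2T\bar\epsilon-\eta\bar\epsilon D}.$$
Taking $T$ and then $D$ large gives $\mathrm{OPT}(\epsilon_i)\le3\delta^{2(m-i+1)}$ for all $i$.

**Several analysts.** Suppose the mechanism excluded by the theorem exists. Let $\hat y_i$ be the level-$i$ node with the largest coordinate in $r_i$. On a leaf dataset $X_u$, this is the level-$i$ node on the path of $u$ unless $\|r_i-q(X_u)\|^2\ge\frac12\delta^{2(m-i)}$. By Markov's inequality, it is wrong with probability at most $6\alpha\delta^2\le1/(2m)$.

For a level-$j$ node $y$, let $F_y$ be the event that $\hat y_j,\dots,\hat y_m$ follow the path from $y$ to the root. Let $\pi_j$ be the minimum of $\Pr_{X_y}[F_y]$ over the nodes at level $j$. Then $\pi_1\ge1/2$ and $\pi_{m+1}=1$.

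The event $F_y$ depends only on $(r_j,\dots,r_m)$, which is $\theta\epsilon_j$-DP. If $y'$ is the parent of $y$, then $d(X_y,X_{y'})=n_j$. The events of the $B$ children of $y'$ are disjoint subsets of $F_{y'}$. Hence
$$\pi_{j+1}\ge B\,e^{-\theta\epsilon_jn_j}\,\pi_j.$$
Multiplying over $j\in[m]$ gives
$$B^m\le2\exp\Big(\theta\bar\epsilon D\big(1+(m-1)(1-1/\lambda)\big)\Big),$$
which contradicts (11) for large $D$. ∎

## F Discussions

**Scope.** The results concern pure DP and worst-case mean squared error. The template tree proves existence: we claim no efficient sampler, and its constants are not optimized. Its estimates may be biased, so the local-model guarantee applies to one report and not to averages over many users. The hard queries in Section 5 are nonlinear.

**Remaining gaps.** The orders in dimensions one and two are exact. For $k\ge3$, the growth is exponential but the exact exponent remains open. So does the exact budget inflation needed in unrestricted dimension, which lies in $[e,4]$.
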